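# On the Number of Backup Filters in Optimal Learned Bloom Filter Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Bloom filter (LBF) sorts items into regions by a learned score and stores each region, with its own number of hash functions, in a backup filter. If these numbers may be real, one shared backup filter is known to be as good as many. We ask how many backup filters are needed when they are integers. Over all instances whose optimal false positive rate (FPR) is at least $2^{-L}$, we prove that the worst-case factor lost by using only $g$ filters is
$$1+\Theta\left(\min\left\{1,\left(\frac{\log\min\{g,L\}+\log\log L}{g}\right)^{2}\right\}\right).$$
One filter always achieves the factor $2/(e\ln 2)\approx1.0615$, whereas every smaller constant above 1 takes $\Theta(\log\log\log(1/\mathrm{FPR}))$ filters. If the regions are prescribed, the worst-case factor for one filter is exactly 2. We also show that our benchmark is optimal among all ways of assigning independent random bit patterns to items.

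## 1. Introduction

The Bloom filter (BF) (Bloom, 1970) answers membership queries in little space by tolerating some false positives. The learned Bloom filter (LBF) (Kraska et al., 2018; Mitzenmacher, 2018) lowers the false positive rate (FPR) with an oracle that scores each item. Modern designs cut the score range into regions and give each region its own number of hash functions.

The designer must then decide where the regions are stored. They may share one backup filter (Dai & Shrivastava, 2020), or each may have its own (Vaidya et al., 2021). Anonymous (n.d.) formulated the general problem, in which the regions are grouped among $g$ filters. That work shows that the optimum over real hash counts does not depend on $g$, and concludes that extra filters bring no benefit. Hash counts are integers, however, and so the following question remains.

*How many backup filters does an LBF need in order to come within a given factor of the optimal FPR?*

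We answer it up to constant factors. The answer jumps at $\rho^*=2/(e\ln2)$. One filter guarantees the factor $\rho^*$, but no bounded number of filters guarantees anything smaller. The number required is a triple logarithm of the inverse FPR, however many regions there are.

Section 2 reviews background and related work. Section 3 states the model and treats one backup filter. Section 4 contains the main results, on multiple filters. Section 5 considers more general hashing, and Section 6 concludes. Proofs are in the appendices.

## 2. Technical Preliminaries and Related Work

### 2.1. Standard Bloom Filter

A BF stores $n$ items in $m$ bits. Each item sets $k$ independently and uniformly hashed bits, and a query is accepted if all of its bits are set. As $n\to\infty$ with $m/n$ fixed, the fraction of set bits converges in probability to $\beta=1-e^{-kn/m}$, and the FPR converges to $\beta^k$ (Broder & Mitzenmacher, 2004). Over real $k$, the best choice makes $\beta=1/2$.

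### 2.2. Learned Bloom Filter

In an LBF, the score of an item determines its region. The region determines a backup filter and a hash count, which are used for both insertion and query. A region with count zero accepts every query. We regard the oracle as given and count only the space of the backup filters.

### 2.3. Prior Work on Optimizing Learned Bloom Filter

Item-dependent hash counts in one array go back to Bruck et al. (2006). Bercea et al. (2022) proved guarantees for this architecture and observed that unconstrained relaxations can prescribe negative counts. Dai & Shrivastava (2020) proposed both shared and separate backup filters. Vaidya et al. (2021) and Sato & Matsui (2024) optimize separate filters using a space formula that ignores integrality. Walther et al. (2025) imitate a fractional count by applying the last hash function to only some of the items. Our lower bounds cover this device.

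The closest work is Anonymous (n.d.), from which we take the problem $\mathbf{P_g}$ below. It proves that rounding the relaxed counts down loses at most a factor 2, and the constant $\rho^*$ is implicit in its analysis of randomized rounding. The two upper bounds in Section 3 adapt those arguments. To our knowledge, no matching lower bound was known, nor any bound that depends on $g$.

Damaschke & Schliep (2018) asked which bit patterns minimize the FPR of a filter without scores, and obtained partial structural results. Alon et al. (2018) and Hunter et al. (2024) give exponential bounds on the same covering probability. In Section 5 we borrow a correlation argument from group testing (Mézard & Toninelli, 2011; Aldridge, 2020), and add an equalization lemma that makes the bound exact.

*Table 1. Main notation. Logarithms are binary, and $\asymp$, $\gtrsim$, $O(\cdot)$ hide absolute constants.*

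| Symbol | Meaning |
|---|---|
| $p,q$ | score densities of members and nonmembers |
| $C$ | space budget $(m/n)\ln2$ |
| $g$ | number of backup filters |
| $z$, $\beta(z)$ | pitch of a filter, and its fraction of set bits |
| $\Phi_g,\Phi_\infty$ | optimal FPR with $g$ filters, and with any number |
| $\rho,\rho^{\rm fix}$ | worst-case price with free and with fixed thresholds |
| $\Lambda(g,L)$ | $\log\min\{g,L\}+\log\log L$ |

## 3. The Price of Sharing: the Case of Single Backup Filter

### 3.1. System Model and Problem Formulation

An *instance* consists of a budget $C>0$ and positive densities $p,q$ on $[0,1]$. Both densities are constant on each of finitely many intervals, called *segments*.

A *design* uses thresholds $\boldsymbol\tau$ to cut $[0,1]$ into finitely many regions, with member masses $p_j$ and nonmember masses $q_j$. Region $j$ uses $k_j\in\{0,1,2,\dots\}$ hash functions in filter $i(j)$. If filter $i$ has $m_i$ bits, we call
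$$z_i=\frac{m_i\ln2}{n\sum_{j:\,i(j)=i}p_jk_j}$$
its *pitch*. We work in the limit $n\to\infty$ with the instance fixed. A filter of pitch $z$ then has a fraction $\beta(z)=1-2^{-1/z}$ of set bits, and the design problem with $g$ filters is
$$\mathbf{P_g}:\quad \text{minimize}\ \ \Phi=\sum_jq_j\,\beta(z_{i(j)})^{k_j}\qquad\text{subject to}\quad\sum_jp_jk_jz_{i(j)}\le C .$$
We say that a region takes the *option* $(k,z)$, which has *cost* $kz$ and FPR $\beta(z)^k$. We put $\beta(0)=1$: a hash of pitch zero is skipped and needs no filter.

Let $\Phi_g$ be the infimum of $\mathbf{P_g}$, and let $\Phi_\infty=\inf_g\Phi_g$. Let $\Phi_g^{\boldsymbol\tau}$ and $\Phi_\infty^{\boldsymbol\tau}$ be the same quantities for prescribed thresholds. Taking suprema over instances, and in the second case also over thresholds, define
$$\rho(g,L)=\sup_{\Phi_\infty\ge2^{-L}}\frac{\Phi_g}{\Phi_\infty},\qquad \rho^{\rm fix}(g,L)=\sup_{\Phi^{\boldsymbol\tau}_\infty\ge2^{-L}}\frac{\Phi^{\boldsymbol\tau}_g}{\Phi^{\boldsymbol\tau}_\infty}.$$
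Choosing nearly optimal thresholds shows that $\rho\le\rho^{\rm fix}$.

With free thresholds we may assume that each region lies within a segment. Cutting such a region divides both of its masses in the same proportion. Hence a random choice among finitely many options can be realized, at its expected cost and FPR, by adding thresholds. We call this *splitting*.

### 3.2. Fixed Thresholds

**Theorem 3.1.** $\sup_L\rho^{\rm fix}(1,L)=2$.

Thus the factor 2 of rounding down cannot be improved by any algorithm that keeps the regions and uses one filter. Already with two regions, a second filter can nearly halve the FPR.

### 3.3. Free Thresholds

**Theorem 3.2.** $\sup_L\rho(1,L)=\rho^*=\dfrac{2}{e\ln2}$.

Extra thresholds therefore remove most of the loss, but not all of it.

## 4. The Price of Sharing: the Case of Multiple Backup Filters

### 4.1. A Few Filters Are No Better Than One

The costs offered by a filter form an arithmetic progression whose step is the pitch. One might hope that a second filter could supply costs halfway between the integers, but it can do so only over a limited range.

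Near cost $K$, a filter of pitch $1+\eta$ is offset from the integers by about $K\eta$. It also wastes on the order of $K\eta^2$ bits per item, because it is not half full. It is therefore useful only for $K$ roughly between $1/|\eta|$ and $1/\eta^2$. Covering all costs up to $L$ takes about $\log\log L$ such ranges. The next theorem makes this precise.

**Theorem 4.1.** *If $L\to\infty$ and $g=o(\log\log L)$, then $\rho(g,L)\to\rho^*$.*

### 4.2. The Overall Trade-off

**Theorem 4.2.** *For all $g\ge1$ and $L\ge4$,*
$$\rho(g,L)-1\ \asymp\ \rho^{\rm fix}(g,L)-1\ \asymp\ \min\left\{1,\frac{\Lambda(g,L)^2}{g^2}\right\}.$$

The upper bound converts any design into one with $g$ filters, without changing its regions. Small costs are served by a geometric grid of pitches, and large costs by random pitches on doubly exponential scales. One more filter absorbs the rounding error.

The lower bounds allow arbitrarily many regions. They hold even when $p/q$ is nondecreasing in the score, as it is for a calibrated oracle.

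**Corollary 4.3.** *Let $g(\epsilon,L)$ be the least $g$ with $\rho(g,L)\le1+\epsilon$.*

1. *If $\epsilon\ge\rho^*-1$, then $g(\epsilon,L)=1$.*
2. *For fixed $0<\epsilon<\rho^*-1$, we have $g(\epsilon,L)=\Theta_\epsilon(\log\log L)$ as $L\to\infty$.*
3. *Uniformly over $L\ge4$ and sufficiently small $\epsilon>0$,*
$$g(\epsilon,L)\asymp\epsilon^{-1/2}\big(\log\min\{1/\epsilon,L\}+\log\log L\big).$$

## 5. The Price of Sharing: the Case of General Hashing

We first show that $\Phi_\infty$ is the right benchmark. In a *pattern filter*, each item independently draws a subset of the $m$ bits from an arbitrary distribution that depends on its score. The $n$ members have independent scores with density $p$, and they set the bits of their patterns. A query is accepted if its whole pattern is set. This class includes nonuniform hashing, blocked filters and sandwiched filters.

**Theorem 5.1.** *Fix an instance. As $n\to\infty$ with $(m/n)\ln2\to C$, the infimum of the FPR over all pattern filters converges to $\Phi_\infty$.*

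Next we identify the source of the factor $\Lambda$. In a *series design*, a region may send its hashes to different filters. Define $\rho^{\rm ser}(g,L)$ like $\rho(g,L)$, with the best series design on $g$ filters in the numerator.

**Theorem 5.2.** *For all $g\ge1$ and $L\ge4$, we have $\rho^{\rm ser}(g,L)-1\asymp g^{-2}$. For even $g$, a single set of $g$ pitches achieves the factor $\exp(8/g^2)$ on every instance.*

So the logarithms in Theorem 4.2 come entirely from the rule that a region uses only one filter.

## 6. Conclusion

With integer hash counts, a single backup filter is not optimal, and we have determined the worst-case price of every number of filters. With free thresholds the price is below 6.15%, so one filter remains a reasonable practical choice. The triple logarithm and the factor 2 are approached only at very small FPRs, and we have not optimized the constants in Theorem 4.2. The exact value of $\sup_L\rho^{\rm fix}(g,L)$ for $g\ge2$ remains open.

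## Impact Statement

This work is theoretical, and we foresee no particular societal risk.

## References

Aldridge, M. Conservative two-stage group testing in the linear regime. *arXiv:2005.06617*, 2020.

Alon, N., Gilboa, S., and Gueron, S. A probabilistic variant of Sperner's theorem and of maximal $r$-cover free families. *arXiv:1803.07591*, 2018.

Anonymous. On optimal learned Bloom filter design. Manuscript submitted to ICML, n.d.

Bercea, I., Houen, J. B. T., and Pagh, R. Daisy Bloom filters. *arXiv:2205.14894*, 2022.

Bloom, B. H. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7), 1970.

Broder, A. and Mitzenmacher, M. Network applications of Bloom filters: A survey. *Internet Mathematics*, 1(4), 2004.

Bruck, J., Gao, J., and Jiang, A. Weighted Bloom filter. In *Proc. ISIT*, 2006.

Dai, Z. and Shrivastava, A. Adaptive learned Bloom filter (Ada-BF). In *Proc. NeurIPS*, 2020.

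Damaschke, P. and Schliep, A. An optimization problem related to Bloom filters with bit patterns. In *Proc. SOFSEM*, 2018.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

Hunter, Z., Milojević, A., Sudakov, B., and Tomon, I. Disjoint pairs in set systems and combinatorics of low rank matrices. *arXiv:2411.13510*, 2024.

Kraska, T., Beutel, A., Chi, E. H., Dean, J., and Polyzotis, N. The case for learned index structures. In *Proc. SIGMOD*, 2018.

Mézard, M. and Toninelli, C. Group testing with random pools: Optimal two-stage algorithms. *IEEE Trans. Information Theory*, 57(3), 2011.

Mitzenmacher, M. A model for learned Bloom filters and optimizing by sandwiching. In *Proc. NeurIPS*, 2018.

Sato, A. and Matsui, Y. Fast construction of partitioned learned Bloom filter with theoretical guarantees. *arXiv:2410.13278*, 2024.

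Sinha, P. and Zoltners, A. A. The multiple-choice knapsack problem. *Operations Research*, 27(3), 1979.

Vaidya, K., Knorr, E., Mitzenmacher, M., and Kraska, T. Partitioned learned Bloom filters. In *Proc. ICLR*, 2021.

Walther, P., Mansour, W., and Werner, M. Extending the applicability of Bloom filters by relaxing their parameter constraints. *arXiv:2502.02193*, 2025.

## A. Auxiliary Facts

Let $\sigma(z)=-\log\beta(z)$, a smooth increasing bijection of $[0,\infty)$ with $\sigma(1)=1$. Let $\omega(z)=1-\sigma(z)/z$, extended continuously by $\omega(0)=1$. An option of cost $y$ and pitch $z$ has FPR $2^{-y+y\omega(z)}$, and we call $y\omega(z)$ its *waste*. The best FPR at cost $y$ is the nonincreasing function
$$F(y)=\min_{k\ge1}\beta(y/k)^k .$$

**Lemma A.1.**

1. *The function $\omega$ decreases on $[0,1]$ and increases on $[1,\infty)$. Moreover, $\omega(z)\asymp\min\{1,(z-1)^2\}\asymp\min\{1,(\sigma(z)-1)^2\}$.*
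2. *We have $\sigma'(1)=1$. For $z_0\ge1$, the tangent to $\sigma$ at $z_0$ has slope at most 1 and lies above $\sigma$ on $[0,\infty)$.*
3. *$F(y)$ is attained by an option with $z\le2$ and $k|z-1|=|y-k|\le1$. Moreover, $1\le2^yF(y)\le1+O(1/(1+y))$.*

*Proof.* (1) We have $\sigma(z)/z=H(\beta(z))/\ln^22$, where $H(b)=\ln b\,\ln(1-b)$. With $u(b)=\sum_{i\ge0}b^i/(i+1)$ we get $H'(b)=u(1-b)-u(b)$, and hence $H''\le-1$. Since $H$ is also smooth, nonnegative and symmetric about $1/2$, the monotonicity follows, and $\omega\asymp(\beta-1/2)^2$. Finally, $\beta$ is strictly monotone in each of $z$ and $\sigma$, with nonzero derivative at 1.

(2) With $t=(\ln2)/z$, differentiation gives
$$\sigma'(z)=\frac{t^2}{(e^t-1)\ln^22},\qquad\sigma''(z)=\frac{\sigma'(z)\chi(t)}{z},\qquad\chi(t)=\frac t2+\frac t2\coth\frac t2-2. \tag{1}$$
The even function $v\coth v$ has second derivative $2(v\coth v-1)/\sinh^2v>0$. So $\chi$ is increasing and convex. As $\chi(\ln2)=2\ln2-2<0$, the function $\sigma$ is concave on $[1,\infty)$. Extending it by $z$ on $[0,1]$ gives a concave function, which majorizes $\sigma$ because $\omega\ge0$.

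(3) By part 1, the best $k$ is 1 if $y\le1$, and is $\lfloor y\rfloor$ or $\lceil y\rceil$ otherwise. Its waste is $O(y/k^2)=O(1/(1+y))$. ∎

## B. Proof of Theorems 3.1 and 3.2

**Upper bounds.** An option of cost $y$ has FPR at least $2^{-y}$. Replacing it by $(\lfloor y\rfloor,1)$ in every region shows that $\rho^{\rm fix}(1,L)\le2$.

With free thresholds, write $y=k+t$ with $k$ an integer and $0\le t<1$. Split the region between $(k,1)$ and $(k+1,1)$ in proportions $1-t$ and $t$. The cost stays $y$, and the FPR becomes $2^{-y}\cdot2^t(1-t/2)$. The last factor is largest at $t=2-1/\ln2$, where it equals $\rho^*$.

**Lower bounds.** For Theorem 3.2, apply Theorem 4.1 with $g=1$.

For Theorem 3.1, fix $\theta,\xi\in(0,1)$ and an integer $K$. Take two regions with $q_2=\xi2^Kq_1$, and let $C=p_1(1-\theta)+p_2K$. The options $(1,1-\theta)$ and $(K,1)$ give FPR $q_1(\beta(1-\theta)+\xi)$.

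Now consider a single filter of pitch $z$. If region 2 has cost $y$, it contributes $\xi q_12^{K-y(1-\omega(z))}$ to the FPR.

- If $k_1=0$, region 1 contributes $q_1$.
- If $k_1\ge1$ and $z\ge1-\theta/2$, then $y\le K-p_1\theta/(2p_2)$. Fix $p_2$ so small that region 2 then contributes at least $q_1$, whatever $K$ is.
- If $z<1-\theta/2$, then $\omega(z)\ge\omega(1-\theta/2)>0$ and $y\le K+1/p_2$. For large $K$, region 2 again contributes at least $q_1$.

The ratio is thus at least $1/(\beta(1-\theta)+\xi)$, which tends to 2 as $\theta,\xi\to0$. ∎

## C. Proof of Theorem 4.1

### C.1. Labels and losses

Given *labels* $x_1,\dots,x_N\ge1$, let $\bar x$ be their average and let $Q$ be the average of the $2^{x_a}$. Give segment $a$ member mass $1/N$ and nonmember mass $2^{x_a}/(NQ)$. Order the segments by decreasing label, so that $p/q$ is nondecreasing.

Write $s=\sigma(z)$ and $G(v)=2^v-1-v\ln2$. The function $G$ is convex, vanishes at 0, and satisfies $G(v)\gtrsim\min\{1,v^2\}$. Define the *loss* of an option at label $x$ by
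$$\ell_x(k,z)=2^{x-ks}-1+(kz-x)\ln2=G(x-ks)+kz\,\omega(z)\ln2\ \ge0 .$$
For any design, let $x$ and $(k,z)$ be the label and option of a random member. Then $Q\Phi=\mathbb E\,2^{x-ks}$ and $\mathbb E\,kz\le C$. Hence
$$Q\Phi\ge1+(\bar x-C)\ln2+\mathbb E\,\ell_x(k,z), \tag{2}$$
with equality if the whole budget is spent. We also have
$$\ell_x(k,z)\gtrsim\min\{1,\ (x-ks)^2+x(s-1)^2\}. \tag{3}$$
Indeed, the term $G$ suffices if $|x-ks|\ge1/2$. Otherwise $kz\ge ks\ge x/2$, and Lemma A.1(1) bounds the waste from below.

### C.2. Scales

For large $L$, define *scales* $K_1=\lceil\log L\rceil^3$ and $K_{i+1}=K_i^7$. Let $J$ be the last index with $K_J\le L-2$, so that $J\asymp\log\log L$. A filter is *tuned* to the scale $K$ if
$$K^{-2}\le|s-1|\le K^{-1/3}.$$
These ranges are disjoint, so a filter is tuned to at most one scale.

**Lemma C.1.** *Let $x=K+\theta$, where $K$ is a scale and $\theta\in[1/4,3/4]$. Every option on a filter not tuned to $K$ has loss at least $\min\{G(\theta),G(\theta-1)\}-o(1)$, uniformly as $L\to\infty$.*

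*Proof.* If $|x-ks|\ge1$, the term $G$ suffices. So assume that $K-1<ks<K+2$.

If $|s-1|>K^{-1/3}$, the waste is $\gtrsim K^{1/3}$, which tends to infinity.

If $|s-1|<K^{-2}$, then $ks=k+O(1/K)$, so the loss is at least $G(x-k)-O(1/K)$. As $k$ is an integer, either $x-k\ge\theta$ or $x-k\le\theta-1$. ∎

### C.3. The instance

Let $\theta=\log(2\ln2)\approx0.471$. Then $G(\theta)=G(\theta-1)=\gamma$, where
$$\gamma=2\ln2-1-\ln(2\ln2)=\ln\rho^* .$$
Use the labels $K_i+\theta$ for $1\le i\le J$, and the budget $C=\bar x+\gamma/\ln2$.

By (2), $Q\Phi_\infty\ge1-\gamma>1/2$. Since $Q\le2^{L-1}$, we get $\Phi_\infty\ge2^{-L}$. Giving each label $x$ its own filter, at cost $x+\gamma/\ln2$, yields $Q\Phi_\infty\le e^{-\gamma}+o(1)$ by Lemma A.1(3).

With $g$ filters, at least $J-g$ scales have no tuned filter. By (2) and Lemma C.1,
$$Q\Phi_g\ge1-\gamma+(1-g/J)(\gamma-o(1))=1-o(1).$$
Hence $\rho(g,L)\ge\rho^*-o(1)$. The upper bound $\rho(g,L)\le\rho(1,L)\le\rho^*$ was proved in Appendix B. ∎

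## D. Proof of Theorem 4.2: Upper Bound

**Lemma D.1.** *Let $T\ge2$ be an integer and let $L\ge4$. A design with FPR $\Phi$ can be replaced by one with the same regions and total cost, $O(T\Lambda(T,L))$ filters, and FPR at most $\Phi+O(T^{-2})(\Phi+2^{-L})$.*

*Proof.* Put $\delta=1/T$ and $M=\min\{T^2,L\}$.

**The pitches.** We form a random set $Z$ from two parts.

- The *grid* consists of $0$, $2$, and all numbers $1\pm((1+\delta)^h-1)/M$ in $[0,2]$, for integers $h\ge0$. It contains 1 and has $O(T\log M)$ points. Every $z\in[0,2]$ lies in a grid interval of length at most $\delta(|z-1|+1/M)$.
- Let $Y_i=T^22^{2^i}$, so that $Y_{i+1}=\delta^2Y_i^2$. For each $i\ge0$ with $Y_i\le2L$, add $T$ independent pitches $1/(1+u)$, with $u$ uniform on $[0,1/Y_i]$.

In total $|Z|=O(T\Lambda(T,L))$.

**Brackets.** A *bracket* for a cost $y$ is a pair of options with pitches in $Z$ and costs $y^-\le y\le y^+$, where $\Delta=y^+-y^->0$. Let $\lambda$ be the affine function whose values at $y^\pm$ are the FPRs of these options. Let $\mathrm{err}(y)$ be the least nonnegative number such that
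$$\lambda(y)\le F(y)+\mathrm{err}(y)\qquad\text{and}\qquad F\le\lambda+\mathrm{err}(y)\ \text{ on }[y^-,y^+].$$
For every $y\ge0$ we construct a bracket with
$$\mathbb E\,\mathrm{err}(y)=O(\delta^2)\,(F(y)+2^{-L}). \tag{4}$$

*Case 1: $y\ge L+2\log T$.* Use $(\lfloor y\rfloor,1)$ and $(\lfloor y\rfloor+1,1)$. Both $F$ and $\lambda$ are at most $2^{-\lfloor y\rfloor}\le2\delta^22^{-L}$ on the bracket.

*Case 2: $y<L+2\log T$ and $y<2T^2$.* Let $(k,z)$ attain $F(y)$ as in Lemma A.1(3). Keep $k$, and use the ends of the grid interval containing $z$. Put $w=\max\{0,y-L\}<2\log T$. Since $k\le y+1$, either value of $M$ gives $k/M\le3+w$. Thus
$$\Delta\le\delta(1+k/M)\le\delta(4+w)=O(1).$$

Here $\lambda$ is the chord of $\varphi(v)=2^{-k\sigma(v/k)}$, which satisfies $\varphi\ge F$ and $\varphi(y)=F(y)$. The first two derivatives of $\log\varphi$ are bounded uniformly in $k$, because $\sigma$ is smooth on $[0,2]$. So $|\varphi''|=O(F(y))$ on the bracket, and
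$$\mathrm{err}(y)\le\max|\lambda-\varphi|=O\big(\delta^2(4+w)^2F(y)\big).$$
This proves (4) if $w=0$. If $w>0$, use $F(y)=O(2^{-L-w})$.

*Case 3: $2T^2\le y<L+2\log T$.* Since $2\log T\le y/2$, we have $y<2L$. Choose $i$ with $Y_i\le y<Y_{i+1}$. Among the options on the $T$ pitches drawn for this $i$, take the largest cost $y^-\le y$ and the smallest cost $y^+>y$. All these pitches are at most 1, so $\Delta\le1$.

For each such pitch $z$, the number $y/z=y+yu$ is uniform on an interval of length at least 1. Its fractional part therefore has density at least $1/2$. Hence each of $y-y^-$ and $y^+-y$ exceeds $t\in[0,1]$ with probability at most $(1-t/2)^T$. It follows that $\mathbb E\Delta^2=O(\delta^2)$.

Both options have waste $O(Y_{i+1}/Y_i^2)=O(\delta^2)$. On the bracket we thus have
$$\lambda(v)=2^{-v}(1+O(\delta^2+\Delta^2)),\qquad F(v)=2^{-v}(1+O(\delta^2)),$$
the latter by Lemma A.1(3). This proves (4).

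**Rounding.** Let $y_j$ be the costs in the given design, so that $\sum_jq_jF(y_j)\le\Phi$. By (4), we can fix $Z$ with
$$\sum_jq_j\,\mathrm{err}(y_j)=O(\delta^2)(\Phi+2^{-L}).$$
As in multiple-choice knapsack (Sinha & Zoltners, 1979), minimize $\sum_jq_j\lambda_j(v_j)$ subject to $v_j\in[y_j^-,y_j^+]$ and $\sum_jp_jv_j=\sum_jp_jy_j$. The feasible set is a box cut by one hyperplane. So at an optimal vertex, at most one $v_j$ is interior to its interval.

Give that region a new filter attaining $F(v_j)$, and give every other region its endpoint option. Since $(y_j)$ is feasible, the resulting FPR is at most
$$\sum_jq_j\big(\lambda_j(y_j)+\mathrm{err}(y_j)\big)\le\Phi+2\sum_jq_j\,\mathrm{err}(y_j).\qquad∎$$

Let $A\ge1$ be the constant in the filter count of Lemma D.1, and put $T=\lfloor g/(A\Lambda(g,L))\rfloor\le g$. If $T\ge2$, the lemma gives $\rho^{\rm fix}(g,L)-1=O(\Lambda^2/g^2)$. Otherwise $\Lambda/g\gtrsim1$, and the bound $\rho^{\rm fix}\le2$ suffices. ∎

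## E. Proof of Theorem 4.2: Lower Bound

We use two instances of the form in Appendix C.1.

### E.1. The term $\log\min\{g,L\}$

Let $M=\max\{2,\min\{g,L/2\}\}$ and $N=2g$, and let $\theta>0$ be a small absolute constant. For $0\le a<N$, put
$$k_a=\lfloor M^{a/N}\rfloor,\qquad\eta_a=\theta M^{-a/N},\qquad s_a=\sigma(z_a)=1+\eta_a,\qquad x_a=k_as_a-\log\sigma'(z_a).$$
Then $k_a\eta_a\in[\theta/2,\theta]$ and $0\le-\log\sigma'(z_a)=O(\eta_a)$. For small $\theta$, therefore, $k_a\le x_a\le k_a+1/2$.

The *reference design* gives segment $a$ the option $(k_a,z_a)$, whose loss is $\ell_a=O(\theta^2/k_a)$. Let $C$ be its total cost and $\Phi^\circ$ its FPR, so that $1\le Q\Phi^\circ\le2$. Call $\ell_{x_a}(k,z)-\ell_a$ the *regret* of an option on segment $a$. By (2), every design satisfies
$$Q(\Phi-\Phi^\circ)\ge\mathbb E[\text{regret}]. \tag{5}$$

*Options with $k\ne k_a$.* Here $|x_a-k|\ge1/2$. If $|x_a-ks|<1/4$ and $|s-1|<1/2$, then $k\le4k_a$ and $k|s-1|>1/4$, so $x_a(s-1)^2\ge1/(256k_a)$. In every case, (3) gives loss $\gtrsim1/k_a$. For small $\theta$, the regret is therefore $\gtrsim1/M$.

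*Options with $k=k_a$.* Lemma A.1(2) gives $z-z_a\ge(s-s_a)/\sigma'(z_a)$ and $\sigma'(z_a)\le1$. So the regret is
$$\frac{2^{k_a(s_a-s)}-1}{\sigma'(z_a)}+k_a(z-z_a)\ln2\ \ge\ G\big(k_a(s_a-s)\big).$$

All regrets are nonnegative, so $\Phi_\infty=\Phi^\circ\ge2^{-M-1}\ge2^{-L}$.

Let $\kappa=\tanh\frac{\ln M}{2N}\asymp\frac{\ln M}{g}$. Since $(1+\kappa)/(1-\kappa)=M^{1/N}$, the $2g$ open intervals $|s-s_a|<\kappa\eta_a$ are disjoint. In a design with $g$ filters, at least half of them contain the value $s$ of no filter. On the corresponding segments, every option has regret $\gtrsim\min\{1/M,\kappa^2\}$. As $M\le2g$, we have $1/M\ge M/(4g^2)\ge\ln^2M/(4g^2)$. By (5),
$$\rho(g,L)-1\gtrsim(\ln M/g)^2. \tag{6}$$

### E.2. The term $\log\log L$

If $L$ is below any fixed constant, or if $g>\log L$, then $\Lambda=O(\ln M)$ and (6) suffices. So assume that $L$ is large and $g\le\log L$.

Take the scales of Appendix C.2 and put $T=\lceil2g/J\rceil$. Use the $JT\ge2g$ labels
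$$K_i+\frac14+\frac t{2T},\qquad1\le i\le J,\quad1\le t\le T,$$
with $C=\bar x$. By (2) and Lemma A.1(3), $1\le Q\Phi_\infty\le1+O(1/K_1)$. In particular, $\Phi_\infty\ge2^{-L}$.

Say that a filter *serves* a label $x$ if it is tuned to the scale of $x$ and $|x-ks|<1/(4T)$ for some $k$. Two labels on one scale differ by at least $1/(2T)$ and at most $1/2-1/(2T)$. A filter serving both would have two multiples of $s$ at distance strictly between 0 and $1/2$. This is impossible, since a tuned filter has $s>1/2$. So each filter serves at most one label.

At least half of the labels are therefore unserved. On these, every option has loss $\gtrsim T^{-2}$, by (3) for tuned filters and by Lemma C.1 for the others. Thus $Q\Phi_g-1\gtrsim T^{-2}$. Since $T\le2\log L$, we have $1/K_1=o(T^{-2})$, and so
$$\rho(g,L)-1\gtrsim T^{-2}\gtrsim\min\{1,(J/g)^2\}.$$
Together with (6), the bound $\Lambda=O(\ln M+J)$ and the inequality $\rho\le\rho^{\rm fix}$, this completes the proof. ∎

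## F. Proof of Corollary 4.3

Part 1 follows from Theorem 3.2. The upper bounds in parts 2 and 3 follow from Lemma D.1 with $T\asymp\epsilon^{-1/2}$. The lower bound in part 2 follows from Theorem 4.1.

For small $\epsilon$, Theorem 4.2 forces $g\gtrsim\epsilon^{-1/2}\Lambda(g,L)$. In particular $g\gtrsim\epsilon^{-1/2}$, so $\Lambda(g,L)\gtrsim\Lambda(1/\epsilon,L)$. This gives the lower bound in part 3. ∎

## G. Proof of Theorem 5.1

We first show that unequal pitches never help a single item.

**Lemma G.1.** *For all $z_1,\dots,z_k\ge0$, we have $\prod_i\beta(z_i)\ge F(\sum_iz_i)$.*

*Proof.* Maximize $\sum_i\sigma(z_i)$ over nonnegative vectors with the given sum. It suffices to show that the positive coordinates of a maximizer are equal. Suppose that two of them satisfy $z<z'$. Optimality requires
$$\sigma'(z)=\sigma'(z')\qquad\text{and}\qquad\sigma''(z)+\sigma''(z')\le0.$$

Change variables to $w=\ln((\ln2)/z)$, and put $V(w)=-\ln\sigma'(z)$. By (1), $V'(w)=\chi(e^w)$. This function is strictly increasing and convex, and has a unique zero $w_0$. The points $w,w'$ corresponding to $z,z'$ satisfy $V(w)=V(w')$, so $w'<w_0<w$.

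Put $h=V(w)-V(w_0)$. Since $V''$ is nondecreasing,
$$V'(w)^2=2\int_{w_0}^wV'V''\ \ge\ 2hV''(w_0)\ \ge\ 2\int_{w'}^{w_0}|V'|V''=V'(w')^2 .$$
By (1) and $z<z'$, it follows that
$$\sigma''(z)+\sigma''(z')=\sigma'(z)\left(\frac{V'(w)}z-\frac{|V'(w')|}{z'}\right)>0,$$
a contradiction. ∎

Every design is realized by pattern filters whose FPR converges to its value in $\mathbf{P_g}$ (Section 2.1). It remains to prove the lower bound.

Let $\nu=n-n^{2/3}$, and insert $R\sim\mathrm{Poisson}(\nu)$ members instead of $n$. By coupling, this increases the FPR by at most $\Pr[R>n]=o(1)$.

Let $\pi_i$ be the probability that a member's pattern contains bit $i$. Bits with $\pi_i=0$ are almost surely never queried, because $p$ is positive, so we discard them. Put $z_i=\ln2/(\nu\pi_i)$. Then bit $i$ is set with probability $\beta(z_i)$. For a pattern $A$, put $y(A)=\sum_{i\in A}z_i$. For the pattern of a random member,
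$$\mathbb E\,y(A)=\sum_i\pi_iz_i\le\frac{m\ln2}\nu=C+o(1).$$

Under Poisson sampling, the indicators that the various patterns have been inserted are independent. The event that a given bit is set is increasing in these indicators. Harris's inequality (Harris, 1960) states that increasing events of independent variables are nonnegatively correlated. Hence all bits of $A$ are set with probability at least
$$\prod_{i\in A}\beta(z_i)\ge F(y(A)).$$

Within a segment, members and nonmembers have the same pattern distribution. Split each segment according to this distribution, and give the piece for $A$ its own filter attaining $F(y(A))$. The resulting design has cost at most $C+o(1)$, and its FPR is at most that of the Poisson filter.

Splitting also shows that $\Phi_\infty$ is convex in the budget, and hence continuous at $C>0$. So every pattern filter has FPR at least $\Phi_\infty-o(1)$, with an error term independent of the filter. ∎

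## H. Proof of Theorem 5.2

**Upper bound.** Let $g=2T$, and use the pitches $1\pm(h/T)^2$ for $0\le h\le T$. Exactly $g$ of them are nonzero.

In any design, replace each option by the option $(k,z)$ of equal cost from Lemma A.1(3). Write $|z-1|=w^2/T^2$, where $h\le w\le h+1$ and $0\le h<T$. Round each of the $k$ hashes independently to one of the two neighboring pitches, so that its mean pitch stays $z$. The variance of one rounded pitch is
$$\frac{(w^2-h^2)((h+1)^2-w^2)}{T^4}=\frac{w^2-(w^2-h(h+1))^2}{T^4}\le\frac{|z-1|}{T^2}.$$
With $t=(\ln2)/z$, we have
$$\beta''(z)=\frac{t(2-t)\cdot t^2e^{-t}}{\ln^22}\le\frac4{(e\ln2)^2}<1.13 .$$
Also $\beta\ge0.29$ on $[0,2]$. By Taylor's theorem, the expected FPR is at most
$$\beta(z)^k\left(1+\frac{2|z-1|}{T^2}\right)^k\le\beta(z)^ke^{2/T^2}=\beta(z)^ke^{8/g^2}.$$
Splitting realizes this random choice. For odd $g>1$ use $g-1$ filters, and for $g=1$ use Theorem 3.2.

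**Lower bound.** Use the instance of Appendix E.1 with $M=2$. Then $k_a=1$ and $x_a\le3/2$ for every $a$. Consider a series option with pitches $z_i$, and put $y=\sum_iz_i$ and $S=\sum_i\sigma(z_i)$. Its loss is
$$2^{x-S}-1+(y-x)\ln2=G(x-S)+(\ln2)\sum_iz_i\,\omega(z_i),$$
and (2) and (5) remain valid.

Choose $z_*\in(0,1)$ with $\omega(z_*)=3/4$. Deleting a hash of pitch $z\le z_*$ raises $2^{x-S}$ by at most $2^x\sigma(z)\ln2\le z\ln2$, and lowers $y\ln2$ by $z\ln2$. In bounding the loss from below, we may therefore assume that all pitches exceed $z_*$.

Suppose that at least two hashes remain. Then either one of them has $\sigma(z_i)\le0.9$, or $S\ge1.8$. In both cases the loss is at least a positive absolute constant, and for small $\theta$ so is the regret.

If at most one hash remains, the regret bounds of Appendix E.1 apply. The counting argument there now gives $\rho^{\rm ser}(g,L)-1\gtrsim g^{-2}$. ∎
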